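\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{tikz}
\usepackage{algorithmic}
\usepackage{algorithm}

\newcommand{\ceiling}[1]{\lceil #1 \rceil}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mate}{\mathsf{mate}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\noindent\emph{Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Perfectly load-balanced, stable, parallel merge\\
with a nearly optimal number of comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Siebert and Tr\"aff merge two ordered arrays of $m\leq n$ elements
stably, without synchronization and with perfect load balance on $p$
processing elements in $\Oh((m+n)/p+\log m)$ time. Their partition
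balances the elements written, but not the key comparisons. We show
that both can be balanced at once. Let $M(m,n)$ be the worst-case
number of comparisons of an optimal sequential merge. For every fixed
$\eps>0$ and all $1\leq p\leq m+n$, we give a deterministic algorithm
for shared memory with concurrent reads that keeps all the guarantees
above and makes at most $(1+\eps)M(m,n)/p+\Oh(\log(2+mn/p))$
comparisons per processing element. The hidden constants depend on
$\eps$. Every deterministic, synchronization-free, comparison-based
algorithm needs at least $M(m,n)/p$ and at least $\log_2(1+mn/p)$
comparisons on some processing element. In our algorithm a processing
element writes a constant number of output intervals instead of one.
One interval cannot suffice: for $n=m^2$ and $p=m$, perfect balance
with one interval each forces $m$ comparisons, while with three
intervals $\Oh(\log m)$ are enough. We also divide both inputs and the
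output exactly evenly, up to rounding, using $\Oh(\log m\log n)$
partitioning time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The problem studied here is to merge ordered arrays $A$ and $B$ of $m$
and $n$ elements into an array $C$ of $N=m+n$ elements, using $p$
processing elements. Throughout, $1\leq m\leq n$ and $1\leq p\leq N$,
and in asymptotic bounds $\log x$ means $\max(1,\log_2x)$. A merge has
two costs. It must move $N$ elements, and it must compare keys. The
least number of comparisons that suffices sequentially in the worst
case is denoted by $M(m,n)$. Its exact value is not known in general,
but $M(m,n)=\Theta(m\log(N/m))$~\cite{HwangLin,Knuth}. This is far less
than $N$ when the lengths differ widely, which matters when keys are
expensive to compare.

The co-ranking algorithm of Siebert and Tr\"aff~\cite{SiebertTraff}
cuts $C$ into $p$ blocks whose sizes differ by at most one. Each
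processing element finds the input for its block by binary search and
merges it. The algorithm is stable, needs no synchronization, and takes
$\Oh(N/p+\log m)$ time. For $m=n$ it also balances the comparisons,
since $M(n,n)=2n-1$~\cite{Knuth}. For unequal lengths, however, all of
$A$ may belong to a single block. If $n=m^2$ and $p=m$, the owner of
that block may have to make $m$ comparisons, whichever sequential
subroutine it uses, although its fair share is $\Oh(\log m)$.

In this paper we remove this imbalance. We call a deterministic
algorithm \emph{synchronization-free} if each processing element knows
$m,n,p$ and its own number, reads only $A$, $B$ and its private memory,
and inspects keys only by comparisons, and if each position of $C$ is
written exactly once. Concurrent reads are allowed, as
in~\cite{SiebertTraff}. The algorithm is \emph{perfectly load-balanced}
if each processing element writes $\floor{N/p}$ or $\ceiling{N/p}$
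positions. Our main result, Proposition~\ref{prop:main}, gives for
every fixed $\eps>0$ a stable algorithm with both properties that runs
in $\Oh(N/p+\log m)$ time and makes at most
\[
(1+\eps)\,\frac{M(m,n)}{p}+\Oh\Bigl(\log\frac{mn}{p}\Bigr)
\]
comparisons per processing element. By Proposition~\ref{prop:lower},
the first term is optimal up to the factor $1+\eps$. The second term
and the running time are optimal up to constant factors among
synchronization-free algorithms. In particular, the gain
over~\cite{SiebertTraff} is in comparisons; the order of the unit-cost
running time cannot be lowered in this model.

The hidden constants grow as $\eps$ decreases, so we also give two
simpler algorithms. The first assigns at most three output intervals to
each processing element and is optimal in comparisons up to an absolute
constant factor (Proposition~\ref{prop:three}). The second gives each
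processing element its exact share of $A$, of $B$ and of $C$. With an
optimal sequential subroutine it makes $M(m,n)/p+\Oh(\log m\log n)$
comparisons (Proposition~\ref{prop:exact}). None of the algorithms
needs extended keys for stability.

Partitioning by output rank goes back to Akl and
Santoro~\cite{AklSantoro} and also underlies
\cite{DeoJainMedidi,MergePath}. It has recently been applied to more
than two sequences~\cite{Joshi} and to sparse tensors~\cite{Nacho}.
The merge algorithms of this kind use one output interval per
processing element, and so have the imbalance described above. The
closest earlier result on comparisons is due to Gavril~\cite{Gavril},
who merges with $p\leq m$ synchronous processors in roughly
$(m/p)(\log_2(n/m)+3)+2\log_2m$ steps. If perfect balance is not
required, the optimal order of comparisons also follows for $p\leq m$
by combining a cross-rank partition, as in~\cite{Traff}, with the
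algorithm of Hwang and Lin~\cite{HwangLin}. Loads may then be twice the
average. With synchronization, merging is possible in
$\Oh(N/p+\log\log N)$ time~\cite{BorodinHopcroft,Kruskal,Valiant}. We
know of no earlier algorithm that combines perfect balance, absence of
synchronization and the optimal order of comparisons.

Our tools also have predecessors. That a sequence with two kinds of
elements can be shared evenly using few cuts is a case of necklace
splitting~\cite{Alon,GoldbergWest}. It can be proved by an intermediate
value argument on a circle, which we use as well. See~\cite{Advani} for
a linear-time algorithm, and~\cite{Deligkas} for approximate halving
with a squared logarithmic number of queries. Pairing overfull with
underfull blocks is the idea of Walker's alias method~\cite{Walker},
whose parallel construction~\cite{HubschleSanders} uses jointly computed
prefix sums. Our way of pairing resembles the matching of parentheses
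in a binary tree~\cite{BarOnVishkin}. The contribution here is a
partition in which each processing element finds its own part alone,
with logarithmically many comparisons.

\section{Co-ranks and comparison counts}
\label{sec:basics}

Arrays are indexed from $0$. A comparison, a move, and an arithmetic
operation on $\Oh(\log N)$-bit integers each take constant time. Among
equal keys, those of $A$ come first. All our comparisons are tests
$A[j]\leq B[j']$, which ask whether $A[j]$ precedes $B[j']$ in the
stable output. Any correct merge based on these tests is therefore
stable. If the longer array is to have priority, use $<$ instead.

Let $f(i)$ be the number of elements of $A$ among the first $i$ elements
of $C$. Thus $f(i)$ and $i-f(i)$ are the \emph{co-ranks} of $i$. The
following test is the basis of co-ranking~\cite{SiebertTraff}.

\begin{lemma}
\label{lem:probe}
For integers $0\leq i\leq N$ and $j$, whether $f(i)\geq j$ can be
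decided in constant time with at most one comparison.
\end{lemma}

\begin{proof}
The inequality holds if $j\leq\max(0,i-n)$ and fails if $j>\min(i,m)$.
Otherwise it says that at most $i-j$ elements of $B$ precede $A[j-1]$,
that is, $A[j-1]\leq B[i-j]$.
\end{proof}

By binary search, $f(i)$ can be computed in $\Oh(\log m)$ time. The
output position of an element that is known to lie in a given interval
of length $z$ can be computed in $\Oh(\log z)$ time. To \emph{produce}
an interval of $C$ means to compute the co-ranks of its endpoints and
merge the corresponding parts of $A$ and $B$ sequentially. For a set $X$
of output positions, the \emph{weight} $w(X)$ is the number of positions
in $X$ that receive an element of $A$.

We need three standard facts about $M$, which is symmetric in its
arguments:
\begin{align}
M(x,y)+M(x',y')&\leq M(x+x',y+y'),\label{eq:super}\\
M(x+x',y)&\leq M(x,y)+M(x',y),\label{eq:sub}\\
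\Bigl\lceil\log_2\binom{x+y}{x}\Bigr\rceil\leq M(x,y)&\leq
\Bigl\lceil\log_2\binom{x+y}{x}\Bigr\rceil+\min(x,y).\label{eq:hl}
\end{align}
For~(\ref{eq:super}), an adversary places one instance entirely before
the other and answers optimally within each. For~(\ref{eq:sub}), merge
two parts of the first array separately with the second.
In~(\ref{eq:hl}), the lower bound counts the possible outcomes, and the
upper bound holds for the linear-time algorithm of Hwang and
Lin~\cite{HwangLin}; see~\cite[Section~5.3.2]{Knuth}. It follows that
$M$ is monotone, that $M(x,y)=\Oh(x\log((x+y)/x))$ for $x\geq1$, and that
\begin{equation}
\label{eq:share}
M(\floor{m/p},\floor{n/p})\leq\frac{M(m,n)}{p},\qquad
\frac mp\log_2\frac Nm\leq\frac{M(m,n)}{p}.
\end{equation}
These facts also give a sequential subroutine that is both fast and
nearly optimal in comparisons.

\begin{lemma}
\label{lem:seq}
For every fixed $\eps>0$, ordered arrays of $x$ and $y$ elements can be
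merged stably in $\Oh(x+y)$ time with at most $(1+\eps)M(x,y)$
comparisons.
\end{lemma}

\begin{proof}
Assume $1\leq x\leq y$, so that $M(x,y)\geq x\log_2((x+y)/x)\geq x$. If
$(x+y)/x\geq2^{1/\eps}$, then $x\leq\eps M(x,y)$, and the Hwang--Lin
algorithm suffices by~(\ref{eq:hl}). Otherwise choose a constant $b$
with $\ceiling{\log_2(b+1)}/b\leq\eps2^{-1/\eps}$, and produce the
output from left to right in chunks of $b$ elements. The co-rank of each
chunk boundary has at most $b+1$ possible values once the previous one
is known. All boundaries together therefore cost at most
$\eps2^{-1/\eps}(x+y)\leq\eps x\leq\eps M(x,y)$ comparisons. Merge each
chunk by an optimal decision tree, taken from a table that depends only
on $b$. By~(\ref{eq:super}) this costs at most $M(x,y)$ comparisons in
total.
\end{proof}

\section{A pairing algorithm}
\label{sec:pairing}

Let $i_r=\floor{rN/p}$. For $0\leq r<p$ we call $I_r=[i_r,i_{r+1})$
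\emph{block} $r$, and processing element $r$ its \emph{owner}. We want
the owners of light blocks to help with heavy blocks. The difficulty is
that they must agree on who helps whom without communicating, and
without examining more than a few blocks.

Fix an integer $k\geq1$ and measure weight in units of $\delta=m/(kp)$.
Define the \emph{heights} and their differences by
\[
h_r=\ceiling{f(i_r)/\delta}-kr,\qquad d_r=h_{r+1}-h_r .
\]
Then $h_0=h_p=0$, $d_r\geq-k$, and
\begin{equation}
\label{eq:weight}
|w(I_r)-(k+d_r)\delta|<\delta .
\end{equation}
Block $r$ \emph{rises} through an integer level $\ell$ if
$h_r<\ell\leq h_{r+1}$, and it \emph{falls} through $\ell$ if
$h_{r+1}<\ell\leq h_r$. It thus passes through $|d_r|$ levels.

Fix $\ell$, and let $\sigma(r)$ be the truth value of $h_r\geq\ell$.
This condition is equivalent to
$f(i_r)\geq\floor{(\ell+kr-1)\delta}+1$. By Lemma~\ref{lem:probe} it
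costs at most one comparison, and $h_r$ need not be computed. Consider
the bisection tree with root $[0,p]$, in which a node $[\alpha,\beta]$
with $\beta-\alpha\geq2$ has the children $[\alpha,\mu]$ and
$[\mu,\beta]$, where $\mu=\floor{(\alpha+\beta)/2}$. The leaf $[r,r+1]$
represents block $r$. Call a node \emph{odd} if
$\sigma(\alpha)\neq\sigma(\beta)$, and \emph{even} otherwise. The root
is even, and the odd leaves are the blocks that pass through $\ell$.
Algorithm~\ref{alg:mate} pairs these leaves, as illustrated in
Figure~\ref{fig:pairing}.

\begin{algorithm}
\caption{$\mate(r,\ell)$ for a block $r$ that passes through level $\ell$.}
\label{alg:mate}
\begin{algorithmic}[1]
\STATE descend from the root to the leaf $[r,r+1]$, recording the last
even node visited
\STATE $[\alpha,\beta]\gets$ the child of that node that was not visited
\WHILE{$\beta-\alpha>1$}
\STATE $\mu\gets\floor{(\alpha+\beta)/2}$
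\STATE \textbf{if} $\sigma(\mu)=\sigma(\alpha)$ \textbf{then}
$\alpha\gets\mu$ \textbf{else} $\beta\gets\mu$
\ENDWHILE
\RETURN $\alpha$
\end{algorithmic}
\end{algorithm}

\begin{figure}
\begin{center}
\begin{tikzpicture}[xscale=1.2,yscale=0.6]
\draw[gray!30] (0,-2) grid (8,2);
\draw[thick] (0,0)--(1,2)--(2,1)--(3,0)--(4,-1)--(5,-2)--(6,1)--(7,1)--(8,0);
\draw[dashed,<->] (0.75,1.5)--(1.5,1.5);
\draw[dashed,<->] (0.25,0.5)--(2.5,0.5);
\draw[dashed,<->] (5.833,0.5)--(7.5,0.5);
\draw[dashed,<->] (3.5,-0.5)--(5.5,-0.5);
\draw[dashed,<->] (4.5,-1.5)--(5.167,-1.5);
\foreach \x in {0,...,7} \node[font=\footnotesize] at (\x+0.5,-2.6) {$I_{\x}$};
\foreach \y in {-2,...,2} \node[font=\footnotesize,anchor=east] at (0,\y) {$\y$};
\end{tikzpicture}
\end{center}
\caption{Heights and mates for $p=8$ and $k=1$. The pairs at level
$\ell$ are drawn at height $\ell-1/2$. Block $5$ is paired with blocks
$4$, $3$ and $7$.}
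\label{fig:pairing}
\end{figure}

\begin{proposition}
\label{prop:mate}
For each level $\ell$, the map $r\mapsto\mate(r,\ell)$ is an involution
that exchanges the blocks rising through $\ell$ with those falling
through $\ell$. It is evaluated in $\Oh(\log p)$ time.
\end{proposition}

\begin{proof}
An odd inner node has exactly one odd child, and that child has the same
ordered pair of values of $\sigma$ at its ends. Following odd children
from an odd node thus leads to a unique odd leaf. Let $V$ be the lowest
even ancestor of the odd leaf $r$. The child of $V$ that contains $r$ is
odd, and its chain of odd children ends in $r$. As $V$ is even, its
other child is odd too, with the reversed pair of values. The loop
follows the chain from that child to a leaf $r'$. Hence one of $r,r'$
rises and the other falls. Since $V$ is also the lowest even ancestor of
$r'$, we have $\mate(r',\ell)=r$. Each of the two descents evaluates
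$\sigma$ at $\Oh(\log p)$ points.
\end{proof}

\section{A reordering algorithm}
\label{sec:reorder}

The second tool arranges a set of output positions in an order in which
the elements of $A$ are evenly spread. The order is implicit: a
processing element computes only the segment it needs, and nothing is
moved. A set of positions is stored as the sorted list of its maximal
intervals, with the co-ranks of their endpoints.

Let $X$ have size $z\geq1$ and weight $w$. A \emph{$c$-schedule} for $X$
is a function $F$ on $\{0,\ldots,z\}$, computable in constant time, with
$F(0)=0$, $F(z)=w$, all increments in $\{0,1\}$, and
$|F(t)-wt/z|\leq c$. It specifies the desired weight of each prefix. The
basic step finds one large subset with the desired weight. Leaving the
size of this subset free lets us find it with a constant number of
binary searches.

\begin{lemma}
\label{lem:split}
Let $X$ consist of $q$ intervals, let $z\geq3$, and let $F$ be an
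$8$-schedule for $X$. With $\Oh(\log n)$ comparisons and in
$\Oh(q+\log n)$ time one can find $Y\subset X$ with
$\floor{z/3}\leq|Y|\leq z-\floor{z/3}$ and $w(Y)=F(|Y|)$. The sets $Y$
and $X\setminus Y$ have $\Oh(1)$ interval endpoints besides those of $X$.
\end{lemma}

\begin{proof}
List $X$ in increasing order and repeat the list periodically. Let
$\varphi(t)$ be the weight of the first $t$ entries, counted with
repetition, and let $\psi(t)=\varphi(t)-wt/z$. Then $\psi$ has period
$z$ and changes by at most $1$ per step. Evaluate it at $0$,
$\floor{z/3}$ and $\floor{2z/3}$. Let $t_0$ be one of these points with
the median value. Shift the other two by $z$ where necessary, and name
them so that $t_0<t_1<t_2<t_0+z$. Each of the three gaps is at least
$\floor{z/3}$.

The value $\psi(t_0)$ lies weakly between $\psi(t_1)$ and $\psi(t_2)$. A
scan of the stored endpoints narrows $[t_1,t_2]$ to a range with the
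same property that lies within one interval of $X$. If $\psi$ equals
$\psi(t_0)$ at an end of this range, let $t$ be that end. Otherwise the
test $\psi(t)\geq\psi(t_0)$ has different outcomes at the two ends, and
bisection finds adjacent points $t,t+1$ with different outcomes. Each
test has the form of Lemma~\ref{lem:probe}. In both cases
$t_1\leq t\leq t_2$ and $|\psi(t)-\psi(t_0)|\leq1$. The entries
$t_0,\ldots,t-1$ therefore form a set $Y$ of the required size with
$|w(Y)-w|Y|/z|\leq1$, and so $|w(Y)-F(|Y|)|\leq9$.

Suppose $w(Y)>F(|Y|)$. Then $Y$ contains a position of an element of
$A$. Also $w(X\setminus Y)<F(z)-F(|Y|)\leq z-|Y|$, so $X\setminus Y$
contains a position of an element of $B$. The co-ranks identify two such
elements. Find their positions by binary search and exchange them
between the two sets. The case $w(Y)<F(|Y|)$ is symmetric. At most nine
exchanges are needed, and each creates at most four endpoints.
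\end{proof}

\begin{proposition}
\label{prop:reorder}
Let $X$ consist of $q$ intervals, let $F$ be a $4$-schedule for $X$, and
let $K\geq2$ be an integer. There is an order of $X$, determined by the
input, $X$, $F$ and $K$, whose prefix weights $W(t)$ satisfy
$|W(t)-F(t)|\leq9w/K$, and $W=F$ if $K\geq w$. Any segment of this order
is a set of $q+\Oh(\log K)$ intervals. It can be computed with
$\Oh(\log K\log n)$ comparisons in $\Oh((q+\log K+\log n)\log K)$ time.
The same bounds hold for finding the least $t$ with $W(t)=j$, given
$1\leq j\leq w$.
\end{proposition}

\begin{proof}
We define a binary tree. A node has a range $[\alpha,\beta)$ of places
in the order, and a set $X'\subseteq X$ of size $\beta-\alpha$ and weight
$F(\beta)-F(\alpha)$ that will fill these places. The root has $[0,z)$
and $X$. A node is a leaf if $|X'|\leq\max(6,z/K)$. At any other node,
$t\mapsto F(\alpha+t)-F(\alpha)$ is an $8$-schedule for $X'$, because
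both $F$ and its chord over $[\alpha,\beta]$ are within $4$ of the
function $wt/z$. Apply Lemma~\ref{lem:split}, give $Y$ and the first
$|Y|$ places to the left child, and give the rest to the right child.
Each child has size at most $\ceiling{2|X'|/3}\leq7|X'|/9$, so the depth
is $\Oh(\log K)$.

In a leaf of weight at most $9$, we locate all elements of $A$. Place
$t$ receives the next unused position of an element of $A$ if
$F(t+1)>F(t)$, and of an element of $B$ otherwise. Then $W=F$ on this
leaf. Any other leaf is listed in increasing order. Such a leaf has more
than $6$ positions, hence at most $z/K$, and so $9<w(X')\leq w/K+8$.
This implies $w>K$ and $w(X')\leq9w/K$. On this leaf both $W$ and $F$
lie between $F(\alpha)$ and $F(\beta)=F(\alpha)+w(X')$. This proves the
claims about $W$.

To compute a segment, construct only the two paths from the root to its
ends. The segment is a union of sets hanging off these paths and of
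parts of the two leaves. Each split, and each cut within a leaf, creates
$\Oh(1)$ endpoints. So all sets involved have $q+\Oh(\log K)$ intervals,
and the bounds follow from Lemma~\ref{lem:split}. To find the least $t$
with $W(t)=j$, descend to the leaf with $F(\alpha)<j\leq F(\beta)$.
Depending on the type of the leaf, either search $F$ by bisection or
locate the $(j-F(\alpha))$th element of $A$ in the leaf.
\end{proof}

All choices above are made by fixed rules, so different processing
elements obtain segments of the same order.

\section{Parallel merging}
\label{sec:merging}

\subsection*{Three intervals}

Pairing alone already gives the optimal order of comparisons. Take
$k=1$, and for $0\leq q<p$ call $A[\floor{qm/p}]$ \emph{marker} $q$.
Markers may coincide if $p>m$. Marker $q$ is among the first $i_r$
output elements exactly when $q<\ceiling{pf(i_r)/m}=h_r+r$. Block $r$
therefore contains $d_r+1$ markers, numbered consecutively from $h_r+r$.
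A block without markers falls through the single level $h_r$.

We cut a block $v$ with $d_v\geq0$ just before each of its markers
except the first. Let $\lambda_0=0$ and $\lambda_{d_v+1}=|I_v|$, and for
$1\leq s\leq d_v$ let $i_v+\lambda_s$ be the output position of marker
$h_v+v+s$. The $d_v$ mates of $v$ take one piece each. If they all
compensated the owner of $v$ directly, it could receive many small
intervals. In Algorithm~\ref{alg:three} they form a chain instead, and
each passes one interval of its own block to the next.

\begin{algorithm}
\caption{Merging for processing element $r$, $0\leq r<p$. The values
$\lambda$ refer to block $v$.}
\label{alg:three}
\begin{algorithmic}[1]
\IF{$d_r\geq0$}
\STATE $v\gets r$; $s\gets d_r+1$
\ELSE
\STATE $v\gets\mate(r,h_r)$; $s\gets h_r-h_v$
\STATE produce $[i_r+\lambda_s,\,i_{r+1})$
\COMMENT{What remains of block $r$}
\ENDIF
\STATE produce $[i_v+\lambda_{s-1},\,i_v+\lambda_s)$
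\COMMENT{Piece $s$ of block $v$}
\IF{$s>1$}
\STATE $u\gets\mate(v,h_v+s-1)$
\STATE produce $[i_u,\,i_u+\lambda_{s-1})$
\COMMENT{Passed on by the predecessor}
\ENDIF
\end{algorithmic}
\end{algorithm}

For $p<2m$ we use the algorithm as it stands. For $p\geq2m$ we first
form groups of $m$ consecutive processing elements, the last group also
absorbing the remainder. Each processing element co-ranks the two ends
of the union of its group's blocks. The group then treats this union as
a separate merging problem, or just copies if it has no element of $A$.

\begin{proposition}
\label{prop:three}
This algorithm is stable, synchronization-free and perfectly
load-balanced. Each processing element finds, in $\Oh(\log(mn/p))$ time,
at most three intervals of total weight at most $3\ceiling{m/p}$. With
the Hwang--Lin subroutine it takes $\Oh(N/p+\log m)$ time and makes
$\Oh((m/p)\log(N/m)+\log(mn/p))$ comparisons.
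\end{proposition}

\begin{proof}
First let $p<2m$. For a block $v$ with $d=d_v\geq0$, put
$u_s=\mate(v,h_v+s)$ for $1\leq s\leq d$, and $u_{d+1}=v$. Every falling
block falls through exactly one level. By Proposition~\ref{prop:mate},
the lists $u_1,\ldots,u_{d+1}$ therefore partition the processing
elements, and $u_s$ computes exactly this $v$ and $s$.

The $\lambda_s$ are nondecreasing, so the pieces partition $I_v$. For
$s\leq d$ we have $\lambda_s\leq|I_v|-1\leq|I_{u_s}|$. The first
$\lambda_s$ positions of block $u_s$ are produced by $u_{s+1}$, and the
others by $u_s$. Every position is thus produced exactly once. For
$s\leq d$, the number produced by $u_s$ is
\[
(|I_{u_s}|-\lambda_s)+(\lambda_s-\lambda_{s-1})+\lambda_{s-1}=|I_{u_s}|,
\]
and $v$ produces $(|I_v|-\lambda_d)+\lambda_d=|I_v|$ positions.

Let $a=\ceiling{m/p}$. A run of consecutive elements of $A$ without a
marker has fewer than $a$ elements. Hence a falling block has weight
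less than $a$. The first piece of $I_v$ contains at most one marked
element and has weight less than $2a$. Any later nonempty piece begins
with its only marked element and has weight at most $a$. Processing
element $u_1$ uses at most one falling block and the others use at most
two, so each receives weight at most $3a$.

A processing element computes $\Oh(1)$ mates, co-ranks and positions of
markers within a block. This takes
$\Oh(\log p+\log m+\log(N/p))=\Oh(\log(mn/p))$ time.

The argument for correctness and balance did not use $m\leq n$, so for
$p\geq2m$ it applies to each group. A group has $p'$ processing elements
and $N'$ elements, of which $m'$ are from $A$, where $m'\leq m\leq p'<2m$
and $\floor{N/p}\leq N'/p'\leq\ceiling{N/p}$. Hence the balance is
perfect, the weights are at most $3$, and the searches again take
$\Oh(\log m+\log(N/p))$ time.

Finally, the Hwang--Lin merges take $\Oh(N/p)$ time and make
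$\Oh(a\log(N/(pa)))$ comparisons. This is $\Oh((m/p)\log(N/m))$ if
$p\leq m$, and $\Oh(\log(N/p))$ otherwise.
\end{proof}

\subsection*{Exact shares}

Reordering alone removes the factor three, at the price of a longer
search.

\begin{proposition}
\label{prop:exact}
Without synchronization and in $\Oh(\log m\log n)$ time, the output can
be partitioned so that processing element $r$ receives $|I_r|$ positions
in $\Oh(\log m)$ intervals, containing $\floor{m/p}$ or $\ceiling{m/p}$
elements of $A$ and $\floor{n/p}$ or $\ceiling{n/p}$ elements of $B$. If
the intervals are merged by optimal decision trees, each processing
element makes at most $M(m,n)/p+\Oh(\log m\log n)$ comparisons.
\end{proposition}

\begin{proof}
We first choose the number $x_r$ of elements of $A$ to be given to the
first $r$ processing elements. Let $\rho=m\bmod p$ and $\tau=n\bmod p$.
If $\rho+\tau=0$, put $x_r=rm/p$. If $0<\rho+\tau\leq p$, put
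\[
c_r=i_r-r(\floor{m/p}+\floor{n/p})=\Bigl\lfloor\frac{r(\rho+\tau)}p\Bigr\rfloor,
\qquad
x_r=r\floor{m/p}+\Bigl\lfloor\frac{c_r\rho}{\rho+\tau}\Bigr\rfloor .
\]
If $\rho+\tau>p$, put
\[
c_r=r(\ceiling{m/p}+\ceiling{n/p})-i_r=\Bigl\lceil\frac{r(2p-\rho-\tau)}p\Bigr\rceil,
\qquad
x_r=r\ceiling{m/p}-\Bigl\lfloor\frac{c_r(p-\rho)}{2p-\rho-\tau}\Bigr\rfloor .
\]
In both cases $c_{r+1}-c_r\in\{0,1\}$. In the first, an increment of $c$
adds one element to exactly one of the two rounded-down shares, and
never to a share whose remainder is zero. In the second, where
$\rho,\tau>0$, it removes one element from exactly one of the rounded-up
shares. So $x_{r+1}-x_r$ and $|I_r|-(x_{r+1}-x_r)$ have the required
values. Moreover $x_0=0$, $x_p=m$ and $|x_r-rm/p|<2$, whence
$|x_r-i_rm/N|<3$.

Interpolate the points $(i_r,x_r)$ linearly and round down. The result
is a $4$-schedule $F$ for $X=[0,N)$ with $F(i_r)=x_r$. Apply
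Proposition~\ref{prop:reorder} with $K=\max(2,m)$, and give processing
element $r$ the places $i_r,\ldots,i_{r+1}-1$ of the order. This is the
required partition. By~(\ref{eq:super}), its merges cost at most
$M(\ceiling{m/p},\ceiling{n/p})$ comparisons. By~(\ref{eq:sub})
and~(\ref{eq:share}), this is at most $M(m,n)/p+\Oh(\log n)$.
\end{proof}

The last statement of the proposition counts comparisons only, since
optimal decision trees are not known to be efficiently constructible.
With any linear-time subroutine the total time is $\Oh(N/p+\log m\log n)$.

\subsection*{Nearly exact shares with logarithmic overhead}

We now combine the two tools. Pairing brings together heavy and light
parts of the output whose deviations from the average nearly cancel.
Reordering to constant depth then mixes them.

\begin{proposition}
\label{prop:main}
For every fixed $\eps>0$ there is a stable, synchronization-free and
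perfectly load-balanced merge algorithm with the following property. For
all $1\leq m\leq n$ and $1\leq p\leq N$, each processing element writes
$\Oh(1)$ intervals, takes $\Oh(N/p+\log m)$ time, and makes at most
\[
(1+\eps)M(m,n)/p+\Oh(\log(mn/p))
\]
comparisons. The hidden constants depend only on $\eps$.
\end{proposition}

\begin{proof}
Let $k\geq2$ be an integer, to be chosen large in terms of $\eps$. In
this proof $\Oh$ hides absolute constants, and $\Oh_k$ hides constants
depending on $k$. Put $a=m/p$, $L=N/p$ and $\nu=m/N$, so that $a=\nu L$
and $\delta=a/k$.

If $a<k^2$, we use Proposition~\ref{prop:three}. Each processing element
then has at most $3k^2$ elements of $A$ and makes $\Oh_k(\log(mn/p))$
comparisons. So assume $a\geq k^2$. An additive constant is then
$\Oh(a/k^2)$ and $\Oh(L/k^2)$.

Define the \emph{excess} of a set of positions by $e(X)=w(X)-\nu|X|$. We
will give each processing element $r$ exactly $|I_r|$ positions whose
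excess is $\Oh(a/k)$ in absolute value. The \emph{even order} of a set
$X$ is the order of Proposition~\ref{prop:reorder} for $K=k^2$ and
$F(t)=\floor{w(X)t/|X|}$. Each of its segments $Z$ satisfies
\begin{equation}
\label{eq:even}
w(Z)=w(X)\,|Z|/|X|+\Oh(w(X)/k^2+1).
\end{equation}

\emph{Slices.} By~(\ref{eq:weight}), $e(I_r)=d_r\delta+\Oh(\delta)$. A
block with $d_r=0$ is left to its owner. Every other block $I=I_r$ is
cut, in its even order, into $D=|d_r|$ segments called \emph{slices}.
They correspond, in increasing order, to the levels through which the
block passes.

A falling block has $D\leq k$ and $w(I)<a$. We cut it after
$\floor{s|I|/D}$ entries, for $0<s<D$. Each of its slices has size
$|I|/D+\Oh(1)$, and this size is at least $b=\floor{L/k}\geq L/(2k)$. A
rising block has $w(I)>(k+D-1)\delta\geq\max(a,D)$. We cut it after the
shortest prefixes of weight $\floor{sw(I)/D}$, for $0<s<D$. Each of its
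slices has weight $w(I)/D+\Oh(1)$. Now~(\ref{eq:even}) estimates the
weight of a slice in the first case, and its size in the second. In both
cases a slice $S$ satisfies
\[
w(S)=w(I)/D+\Oh(a/k^2),\qquad |S|=L/D+\Oh(L/k^2).
\]
In particular $w(S)=\Oh(a)$ by~(\ref{eq:weight}), and
$e(S)=e(I)/D+\Oh(a/k^2)=\pm\delta+\Oh(\delta/D+a/k^2)$, with the sign of
$d_r$. Since $\delta/D=(\nu/k)(L/D)=\nu|S|/k+\Oh(a/k^3)$, we obtain
\[
e(S)=\pm\delta+\Oh(\nu|S|/k+a/k^2).
\]

\emph{Packets.} Whenever two blocks are mates at a level, unite their
slices for that level into a \emph{packet} $P$. By
Proposition~\ref{prop:mate}, every slice lies in exactly one packet, and
the terms $\pm\delta$ cancel. Thus $e(P)=\Oh(\nu|P|/k+a/k^2)$ and
$w(P)=\Oh(a)$. By~(\ref{eq:even}), every segment $Z$ of the even order
of $P$ has
\begin{equation}
\label{eq:segment}
e(Z)=e(P)\,|Z|/|P|+\Oh(a/k^2)=\Oh(\nu|Z|/k+a/k^2).
\end{equation}

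\emph{Assignment.} Consider a rising block $v$ with slices
$H_1,\ldots,H_D$ and packets $P_s=H_s\cup U_s$, each in its even order.
Here $U_s$ is a slice of a falling block, whose owner we call the owner
of $U_s$. That owner takes the first $|U_s|-b$ entries of $P_s$. The
remaining \emph{tail} $T_s$ has $|H_s|+b$ entries. The concatenation
$T_1\cdots T_D$ therefore has $|I_v|+Db$ entries. Processing element $v$
takes the first $|I_v|$ of them. The rest is cut into $D$ runs of $b$
entries, and the owner of $U_s$ takes the $s$th run.

Every position is assigned exactly once. The owner of $U_s$ receives
$|U_s|$ positions in return for that slice, so each processing element
$r$ receives $|I_r|$ positions in all. Each tail has at least $b$
entries. Hence processing element $v$ meets $\Oh(k)$ tails, and a run
meets at most two. A falling block has at most $k$ slices, so its owner
receives at most $3k$ segments of packets. Summing~(\ref{eq:segment})
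gives excess $\Oh(\nu L/k+k\cdot a/k^2)=\Oh(a/k)$ in absolute value, as
required.

\emph{Finding the assignment.} A processing element computes its own two
heights. If its block falls, it also computes its at most $k$ mates and
their heights, which gives $v$ and $s$ for each of its slices. Put
$t_u=|H_1|+\cdots+|H_u|$. For $0<u<D$ this value is found by one search
of Proposition~\ref{prop:reorder}. Tail $T_u$ occupies the places
$[t_{u-1}+(u-1)b,\,t_u+ub)$ of the concatenation, and
$0\leq t_u\leq|I_v|$. The $s$th run, $[|I_v|+(s-1)b,\,|I_v|+sb)$, can
therefore meet $T_u$ only if $s\leq u<s+1+|I_v|/b$. The part taken by
$v$ can meet it only if $u<1+|I_v|/b$. Each of these ranges contains
$\Oh(k)$ indices, however large $D$ is.

For each such $u\leq D$, compute $H_u$, then $\mate(v,h_v+u)$ and its
slice $U_u$, and then the required segment of $P_u$. Altogether these
are $\Oh(k^2)$ co-rank computations and applications of
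Propositions~\ref{prop:mate} and~\ref{prop:reorder}, on sets of
$\Oh(\log k)$ intervals. They take $\Oh_k(\log n)$ time and yield
$\Oh_k(1)$ intervals. As $p\leq m$, we have $n\leq mn/p\leq mL$. The time
is thus both $\Oh_k(\log(mn/p))$ and $\Oh_k(L+\log m)$.

\emph{Merging.} Suppose a processing element receives $x$ elements of
$A$ and $y$ of $B$. The two-sided bound on its excess gives
$x\leq\floor{m/p}+\Delta$ and $y\leq\floor{n/p}+\Delta$ for an integer
$\Delta=\Theta(a/k)$. By (\ref{eq:super})--(\ref{eq:share}) and
$\log_2(N/m)\geq1$,
\begin{align*}
M(x,y)&\leq M(\floor{m/p},\floor{n/p})+M(\floor{m/p},\Delta)
+M(\Delta,\floor{n/p}+\Delta)\\
&\leq\frac{M(m,n)}p+\Oh\Bigl(\frac ak\log\frac{kN}m\Bigr)
\leq\Bigl(1+\Oh\Bigl(\frac{\log k}k\Bigr)\Bigr)\frac{M(m,n)}p .
\end{align*}
Merge each interval by Lemma~\ref{lem:seq} with parameter $1/k$. This
takes $\Oh_k(L)$ time and, by~(\ref{eq:super}), at most $(1+1/k)M(x,y)$
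comparisons in total. For $k$ large enough this is at most
$(1+\eps)M(m,n)/p$.
\end{proof}

\subsection*{Lower bounds}

It remains to show that these bounds are nearly best possible, and that
more than one interval is needed.

\begin{proposition}
\label{prop:lower}
Suppose that in a synchronization-free algorithm no processing element
ever makes more than $T$ comparisons. Then
\[
T\geq\max\bigl(M(m,n)/p,\ \log_2(1+mn/p)\bigr),
\]
and the worst-case time is $\Omega(N/p+\log m)$. If in addition the
algorithm is perfectly load-balanced and each processing element writes
a single interval, then $T\geq\min(\floor{N/p},2m)-1$.
\end{proposition}

\begin{proof}
Running the processing elements one after another is a sequential merge,
so $pT\geq M(m,n)$. Now restrict attention to distinct keys. Each
processing element is then a binary decision tree of height at most $T$.
For each pair $(j,j')$ there are two inputs in which $A[j]$ and $B[j']$
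are adjacent in the output, and which differ only in the order of these
two elements. No other comparison distinguishes the two inputs, so this
pair is compared at some node of some tree. Hence $p(2^T-1)\geq mn$. The
time bound follows because $mn/p\geq m/2$ and some processing element
writes at least $N/p$ positions.

For the last claim, take an input whose first $2m$ output elements
alternate between $A$ and $B$. The processing element that writes
position $0$ writes the first $z=\min(\floor{N/p},2m)$ positions. It must
compare each of the $z-1$ adjacent pairs among them. Otherwise,
exchanging the order of such a pair would leave its computation
unchanged and make its output wrong.
\end{proof}

Proposition~\ref{prop:main} is therefore optimal in comparisons up to a
constant factor for all $m$, $n$ and $p$, and up to a factor
$1+\eps+o(1)$ whenever $\log(mn/p)=o(M(m,n)/p)$. We do not know whether
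the factor $1+\eps$ can be removed while the additive term stays
logarithmic. Proposition~\ref{prop:exact} removes it with an additive
term of $\Oh(\log m\log n)$.

\begin{thebibliography}{99}
\small

\bibitem{Advani} R.~Advani, A.~Asudeh, M.~Dehghankar, and S.~Sintos.
Dynamic necklace splitting. arXiv:2510.00162, 2025.

\bibitem{AklSantoro} S.~G. Akl and N.~Santoro. Optimal parallel merging
and sorting without memory conflicts. \emph{IEEE Transactions on
Computers}, C-36(11):1367--1369, 1987.

\bibitem{Alon} N.~Alon. Splitting necklaces. \emph{Advances in
Mathematics}, 63(3):247--253, 1987.

\bibitem{BarOnVishkin} I.~Bar-On and U.~Vishkin. Optimal parallel
generation of a computation tree form. \emph{ACM Transactions on
Programming Languages and Systems}, 7(2):348--357, 1985.

\bibitem{BorodinHopcroft} A.~Borodin and J.~E. Hopcroft. Routing,
merging, and sorting on parallel models of computation. \emph{Journal of
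Computer and System Sciences}, 30(1):130--145, 1985.

\bibitem{Nacho} A.~Chougule, A.~J. Root, R.~Lacouture, B.~Yan, R.~Yadav,
and F.~Kjolstad. Partitioning unstructured sparse tensor algebra for
load-balanced parallel execution. arXiv:2604.17198, 2026.

\bibitem{Deligkas} A.~Deligkas, A.~Filos-Ratsikas, and A.~Hollender.
Two's company, three's a crowd: Consensus-halving for a constant number
of agents. arXiv:2007.15125, 2020.

\bibitem{DeoJainMedidi} N.~Deo, A.~Jain, and M.~Medidi. An optimal
parallel algorithm for merging using multiselection. \emph{Information
Processing Letters}, 50(2):81--87, 1994.

\bibitem{Gavril} F.~Gavril. Merging with parallel processors.
\emph{Communications of the ACM}, 18(10):588--591, 1975.

\bibitem{GoldbergWest} C.~H. Goldberg and D.~B. West. Bisection of circle
colorings. \emph{SIAM Journal on Algebraic and Discrete Methods},
6(1):93--106, 1985.

\bibitem{HubschleSanders} L.~H\"ubschle-Schneider and P.~Sanders.
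Parallel weighted random sampling. arXiv:1903.00227, 2019.

\bibitem{HwangLin} F.~K. Hwang and S.~Lin. A simple algorithm for merging
two disjoint linearly ordered sets. \emph{SIAM Journal on Computing},
1(1):31--39, 1972.

\bibitem{Joshi} A.~Joshi. Multi-way co-ranking: Index-space partitioning
of sorted sequences without merge. arXiv:2510.22882, 2025.

\bibitem{Knuth} D.~E. Knuth. \emph{The Art of Computer Programming,
Volume 3: Sorting and Searching}. Addison-Wesley, 1973.

\bibitem{Kruskal} C.~P. Kruskal. Searching, merging, and sorting in
parallel computation. \emph{IEEE Transactions on Computers},
C-32(10):942--946, 1983.

\bibitem{MergePath} S.~Odeh, O.~Green, Z.~Mwassi, O.~Shmueli, and
Y.~Birk. Merge Path -- parallel merging made simple. In \emph{IPDPS
Workshops}, 2012.

\bibitem{SiebertTraff} C.~Siebert and J.~L. Tr\"aff. Perfectly
load-balanced, optimal, stable, parallel merge. arXiv:1303.4312, 2013.

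\bibitem{Traff} J.~L. Tr\"aff. Simplified, stable parallel merging.
arXiv:1202.6575, 2012.

\bibitem{Valiant} L.~G. Valiant. Parallelism in comparison problems.
\emph{SIAM Journal on Computing}, 4(3):348--355, 1975.

\bibitem{Walker} A.~J. Walker. An efficient method for generating
discrete random variables with general distributions. \emph{ACM
Transactions on Mathematical Software}, 3(3):253--256, 1977.

\end{thebibliography}

\end{document}
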